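# Clopper–Pearson Limits from One Sample Add at Error Levels up to 1/9

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean of a finite-support score can be certified by summing exact binomial limits for its tail probabilities. A recent audit of self-play policies does this, and divides its error budget among as many as 924 tails. We determine how much of that division is necessary. For fixed events counted on one i.i.d. sample, fixed nonnegative weights and $\alpha\le1/9$, the weighted sum of *uncorrected* level-$\alpha$ Clopper–Pearson lower limits is itself a level-$\alpha$ lower limit. The events may be arbitrarily many and arbitrarily dependent. At the same levels, the pointwise Clopper–Pearson band integrates to a valid limit for a nonnegative mean. The main step is a new inequality on the simplex. It shows that the sum never exceeds Gaffke's limit, whose validity was proved by Vlassis and Thomas. Matching examples show that the tail limits cannot be raised, and that a family of $K$ scores needs level $\alpha/K$ in the worst case. Recomputed from its reported statistics, the audit's regret limit falls from $0.0985$ to $0.0473$ points.

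## 1 Introduction

A confidence limit for a sum can be correct even when some of its terms are wrong. A union bound ignores this and pays for every term to be correct at once. We ask whether that payment is needed when the terms are binomial proportions measured on the same observations.

The question comes from *Certifying Tactical Mistakes in Self-Play Reinforcement Learning* (Anonymous, 2026), which we call the audit. Its certified gains rest on its Corollary B.1. That result writes the mean score of each of $K$ switching rules as a sum of tail probabilities, and bounds all $M$ tails at level $\alpha/M$. The sampled-policy experiment has $K=13$ scores and $M=735$ tails, so most of the correction pays for thresholds.

In the normal limit no correction within a sum is needed, because standard deviations are subadditive. That argument gives no finite-sample guarantee, and it says nothing about tails observed only a few times. Nor is there slack to absorb an approximation error: when the events coincide, the uncorrected sum can use its whole error budget.

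Our main contributions are:

- We prove that Clopper–Pearson limits from one i.i.d. sample can be added without correction, for every sample size and every $\alpha\le1/9$. The audit's level $\alpha/M$ therefore improves to $\alpha/K$.
- We prove the underlying geometric inequality. At these levels, lower quantiles are superadditive over the subset sums of a uniform point in a simplex.
- We give examples showing that $\alpha/K$ is the worst-case optimum, that binomial marginals alone do not suffice, and that some restriction on $\alpha$ is necessary.

## 2 Related work

**Confidence limits for a mean.** Anderson (1969) integrates a simultaneous confidence band for the distribution function. Gaffke (2005) proposed a test based on a Dirichlet average of the observations. Learned-Miller & Thomas (2020) studied the corresponding limit and showed that it dominates Anderson's. Vlassis & Thomas (2026) proved its validity, and we use their theorem. Ming et al. (2026) establish its asymptotic efficiency, and Abraham (2026) recommends it for discrete scores. We place the integrated *pointwise* band between Anderson's limit and Gaffke's. Thus Gaffke's limit remains at least as tight when individual scores are available. The sum needs only marginal counts and beta quantiles.

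**Sums of proportions.** Decrouez & Robinson (2012) compare intervals for a weighted sum of two independent proportions. Fay et al. (2015) combine one-sample procedures through independent confidence distributions. Our events share their observations and may have any dependence.

**Tails of weighted gamma sums.** Bock et al. (1987) and Székely & Bakirov (2003) study extremal tails of positive gamma sums with a fixed mean. Hallman (2024) treats signed weights with a fixed variance. From this literature we take the method of perturbing weights, expressing derivatives through additional exponential summands, and using unimodality. Our weights range over a cone generated by binomial limits. The additional ingredients are an explicit direction of positive curvature and a bound for the smallest weight.

## 3 Setting and certificate

Let $\omega_1,\dots,\omega_n$ be i.i.d. observations, such as complete games, and put $N=n+1$. The lower limit of Clopper & Pearson (1934) at error level $\alpha$ is $\ell_k=\ell_{n,\alpha}(k)$, where $\ell_0=0$ and

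$$\mathbb P\{\mathrm{Bin}(n,\ell_k)\ge k\}=\mathbb P\{\mathrm{Beta}(k,N-k)\le\ell_k\}=\alpha,\qquad 1\le k\le n. \tag{1}$$

The upper limit is $u_k=1-\ell_{n-k}$. A lower limit is *valid at level $\alpha$* if it exceeds its target with probability at most $\alpha$.

**Tail-sum certificates.** Suppose a score $X$ takes values in $z_0<\dots<z_m$, and let $k_j$ count the observations with $X\ge z_j$. Its certificate at per-tail level $\delta$ is

$$\underline F(\delta)=z_0+\sum_{j=1}^m(z_j-z_{j-1})\,\ell_{n,\delta}(k_j). \tag{2}$$

In the audit, $X$ is the ordinary payoff minus the certified payoff cap when a rule switches, and zero otherwise.

**Dirichlet averages.** Let $D=(D_0,\dots,D_n)$ be uniform on the simplex $\{d\ge0:\sum_i d_i=1\}$, and write $D(S)=\sum_{i\in S}D_i$. For a nonempty proper subset $S$, this variable has law $\mathrm{Beta}(|S|,N-|S|)$. Its $\alpha$-quantile is therefore $\ell_{|S|}$.

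**Theorem 3.1** (Vlassis & Thomas, 2026; restated in Ming et al., 2026, Theorem 2.1)**.** *For $x\in[0,\infty)^n$ let $\mathcal K(x)=\mathbb P\{\sum_{i=1}^n x_iD_i\le1\}$. If $Y_1,\dots,Y_n$ are independent and nonnegative with means at most one, then $\mathbb P\{\mathcal K(Y)\le\alpha\}\le\alpha$ for every $\alpha\in[0,1]$.*

Gaffke's lower limit for a nonnegative sample $x$ is the $\alpha$-quantile of $\sum_{i=1}^n x_iD_i$.

## 4 Uncorrected certificates

**Theorem 4.1** (Clopper–Pearson limits add)**.** *Let $n\ge1$ and $0<\alpha\le1/9$.*

*(a) Fix events $A_1,\dots,A_m$ and weights $w_1,\dots,w_m\ge0$. Let $k_j$ count the i.i.d. observations $\omega_1,\dots,\omega_n$ that lie in $A_j$. Then*

$$\mathbb P\Big\{\sum_j w_j\,\ell_{n,\alpha}(k_j)>\sum_j w_j\,\mathbb P(A_j)\Big\}\le\alpha. \tag{3}$$

*(b) Let $X_1,\dots,X_n$ be i.i.d. and nonnegative, and put $k(z)=\#\{i:X_i>z\}$. Then*

$$\mathbb P\Big\{\int_0^\infty\ell_{n,\alpha}(k(z))\,dz>\mathbb EX_1\Big\}\le\alpha.$$

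Taking complements extends (a) to signed weights: use the upper limit wherever the weight is negative. For example, $\ell_{k_1}-u_{k_2}$ is valid at level $\alpha$ for a difference of paired proportions. Independent strata of equal size are also covered, by treating their $i$th members as one observation.

Both parts follow from Theorem 3.1 and the next inequality.

**Theorem 4.2** (Superadditive quantiles on the simplex)**.** *Let $0<\alpha\le1/9$. Assign weights $w_S\ge0$, not all zero, to the nonempty proper subsets of $\{0,\dots,n\}$. Then*

$$\mathbb P\Big\{\sum_S w_SD(S)\le\sum_S w_S\,\ell_{|S|}\Big\}\le\alpha. \tag{4}$$

*Equality holds when only one weight is positive.*

**Why one event is the worst case.** The left side of (4) is the relative volume cut from the simplex by a hyperplane. Suppose its maximum over the weights exceeds $\alpha$, and group the coordinates of a maximizing normal vector by value. First- and second-order conditions force the sets with positive weight to be nested unions of these groups. This is the step that needs $\alpha\le1/9$. If there are three or more groups, we exhibit a feasible direction with positive second derivative. Only two groups remain, and then the volume is $\alpha$ by (1). Appendix A gives the proof.

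A union bound is now needed only across scores.

**Corollary 4.3** (Simultaneous certificate)**.** *Fix $K$ scores with known finite supports and evaluate them on $n$ i.i.d. games. If $\alpha/K\le1/9$, then with probability at least $1-\alpha$ every score $X_g$ satisfies $\mathbb EX_g\ge\underline F_g(\alpha/K)$.*

**Running example: thirteen scores and 735 tails**

> The audit's Table 3 uses per-tail level $0.05/735$. Corollary 4.3 gives the same simultaneous guarantee at $0.05/13$. The corresponding normal quantiles are $3.82$ and $2.67$. To first order in large samples, every margin shrinks by 30%, and about half as many games give the original precision.

## 5 Limits on further improvement

The remaining correction cannot be removed. Part (a) below is the classical optimality argument for binomial limits, applied to a sum.

**Theorem 5.1** (Optimal allocation)**.** *Fix $n\ge1$ and $\alpha\in(0,1)$.*

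*(a) Fix $z_0<\dots<z_m$ and put $w_j=z_j-z_{j-1}$. Let $t_j:\{0,\dots,n\}\to[0,1]$ be nondecreasing. If $z_0+\sum_jw_jt_j(k_j)$ is valid at level $\alpha$ for every law on these values, then*

$$\sum_jw_jt_j(k)\le\ell_{n,\alpha}(k)\sum_jw_j\qquad\text{for every }k.$$

*(b) Suppose the certificates (2), with a common per-tail level $\delta$, have simultaneous coverage $1-\alpha$ for every stopping problem and every $K$ rules with finite-support scores. Then $\delta\le1-(1-\alpha)^{1/K}$. If $n=1$, then $\delta\le\alpha/K$.*

Thus no tail limit in the uncorrected sum can be raised without lowering another. When $\alpha/K\le1/9$, the largest common level that works for all $n$ is exactly $\alpha/K$. At $\alpha=0.05$, knowing $n$ can raise that level by less than 2.6%.

Taking $m=1$ in (a) also shows that every distribution-free lower band of the form $t(k(z))$, with $t$ nondecreasing, lies below the pointwise Clopper–Pearson band. Theorem 4.1(b) therefore dominates Anderson's construction for every such band.

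**Proposition 5.2** (Role of the assumptions)**.**

*(a) For $\alpha<1/4$, there are couplings of two $\mathrm{Bin}(n,1/2)$ counts such that $\mathbb P\{\ell_{k_1}+\ell_{k_2}>1\}\to2\alpha$ as $n\to\infty$.*

*(b) For $1/2<\alpha<1$, inequality (3) fails for two nested events and all large $n$.*

*(c) For $0.29\le\alpha<1$, inequality (4) fails for all large $n$.*

Part (a) shows that Theorem 4.1 does not follow from the validity of each limit. Two arbitrarily coupled counts can attain the full union bound. Counts accumulated over a common i.i.d. sample cannot.

## 6 Consequences for the audit

### 6.1 Certified gains

Table 1 applies our results to the audit's confidence families. The new levels are valid at the actual sample sizes.

| Family in the audit | Original level | Sufficient level | Margin ratio |
|---|---|---|---|
| Table 2, two-sided | $0.05/224$ | $0.05/14$ | 0.77 |
| Table 3 | $0.05/735$ | $0.05/13$ | 0.70 |
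| Table 8 | $0.05/217$ | $0.05/11$ | 0.74 |
| Appendix E | $0.05/924$ | $0.05/55$ | 0.81 |
| Guandan cap score, two-sided | $0.05/20$ | $0.05/2$ | 0.70 |

Table 1: Error level of each binomial limit. The last column is a large-sample approximation, the ratio of the two normal quantiles. Exact new endpoints require counts that the audit does not tabulate in full. The Guandan row uses signed weights and two equal strata.

### 6.2 Stopping regret

The audit bounds regret by the mean of a paired score in $[0,L]$. It certifies this mean with the empirical Bernstein inequality of Maurer & Pontil (2009). Since thresholds now cost nothing, the tail-sum method applies to this score without discretization.

**Proposition 6.1** (Regret limit and floor)**.** *Let $Z_1,\dots,Z_n$ be i.i.d. in $[0,L]$, with empirical moments $\overline Z$ and $\overline{Z^2}$. Put $\lambda=\log(1/\alpha)$.*

*(a) If $\alpha\le1/9$, then with probability at least $1-\alpha$,*

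$$\mathbb EZ\le\overline Z+\sqrt{\frac{2\lambda\,(1+\frac14\log n)\,\overline{Z^2}}{n}}+\frac{L\lambda}{n}. \tag{5}$$

*(b) Every nonrandomized upper limit that is valid at level $\alpha$ for all laws on $[0,L]$ is at least $z+(L-z)(1-\alpha^{1/n})$ on the constant sample $(z,\dots,z)$.*

For its 32-branch forecast rule, the audit reports $n=32{,}768$, $L=232$, mean $0.012469$ and standard error $0.000663$. It uses $\alpha=0.05/4$. Allowing for rounding, the three terms of (5) are at most $0.01247$, $0.00375$ and $0.03103$. The resulting limit is below **0.0473**, compared with the reported **0.0985**. This is a recomputation from published summaries, and Gaffke's limit on the raw scores would be no larger.

Little room remains at this level and support. Consider any limit as in (b) that is smallest on the constant sample among samples with a given mean. Both (5) and the audit's limit have this property. By (b), every such limit exceeds **0.0434** on the audit's data.

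## 7 Conclusion

At error levels up to $1/9$, exact binomial limits from one i.i.d. sample can be added without a multiplicity correction. A tail-sum certificate therefore pays only for the number of scores it certifies, and that cost is necessary in the worst case.

We do not claim that $1/9$ is the largest possible constant. Theorem 4.1 remains open for $1/9<\alpha\le1/2$, and Proposition 5.2(c) shows that inequality (4) cannot cover all of this range. Our proof also does not cover counts with unequal sample sizes.

# A Proofs

### A.1 Position of the binomial limits

**Lemma A.1.** *If $\alpha<1/9$, then $\ell_1<1/N$, and $\ell_k<(k-1)/N$ for $2\le k\le n$.*

*Proof.* The first claim follows from (1) and

$$\mathbb P\{\mathrm{Bin}(n,1/N)\ge1\}=1-(1+1/n)^{-n}\ge1/2.$$

Fix $k\ge2$ and put $\beta_n=\mathbb P\{\mathrm{Bin}(n,\frac{k-1}{n+1})\ge k\}$ for $n\ge k$. It suffices to prove $\beta_n\ge1/9$.

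We use Hoeffding (1956, Theorem 4): among a fixed number of independent Bernoulli trials with a fixed total mean at most $k-1$, equal success probabilities maximize the probability of at least $k$ successes. Append a trial with success probability zero. Since $n/(n+1)^2\le1/(n+2)$,

$$\beta_n\le\mathbb P\Big\{\mathrm{Bin}\Big(n+1,\frac{n(k-1)}{(n+1)^2}\Big)\ge k\Big\}\le\beta_{n+1}.$$

Hence $\beta_n\ge\beta_k=(\frac{k-1}{k+1})^k$. Finally, $k\log\frac{k+1}{k-1}=2\sum_{r\ge0}\frac{k^{-2r}}{2r+1}$ decreases in $k$ and equals $\log9$ at $k=2$. □

### A.2 Derivatives of the volume

Let $E_0,\dots,E_n,E',E''$ be independent unit exponentials, so that $D$ has the law of $(E_i/\sum_jE_j)_i$. For $a\in\mathbb R^N\setminus\{0\}$ define

$$T=\sum_ia_iE_i,\qquad \Phi(a)=\mathbb P\{T\le0\}=\mathbb P\{\langle a,D\rangle\le0\}.$$

The function $\Phi$ is invariant under positive scaling. It is continuous because $T$ has no atom.

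Suppose $a$ has coordinates of both signs. Then $T$ has a continuous, everywhere positive density $f$, which is log-concave as a convolution of log-concave densities. Define

$$h(y)=\mathbb Ef(-yE')>0,\qquad h_i=h(a_i),\qquad c_i=\frac{h_i}{\sum_jh_j},\qquad c(S)=\sum_{i\in S}c_i.$$

Thus $h(y)$ is the density of $T+yE'$ at zero. With $\varphi(t)=\prod_j(1-\mathrm ia_jt)^{-1}$, Fourier inversion gives

$$\Phi(a)=\frac12-\frac1\pi\int_0^\infty\frac{\operatorname{Im}\varphi(t)}t\,dt,\qquad h(y)=\frac1{2\pi}\int_{\mathbb R}\frac{\varphi(t)}{1-\mathrm iyt}\,dt.$$

We have $|\varphi(t)|=O(t^{-2})$ uniformly near $a$. Differentiating under the integral shows that $\Phi$ is $C^1$ near $a$, with

$$\partial_i\Phi(a)=-h_i. \tag{6}$$

**Standing assumption.** For the rest of A.2 and in A.3, $a$ has both signs and at least three nonzero coordinates.

Then $|\varphi(t)|=O(|t|^{-3})$ uniformly near $a$, which permits one more derivative. Write $h[y,z]=(h(y)-h(z))/(y-z)$, with $h[y,y]=h'(y)$. We have

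$$h[y,z]=\frac1{2\pi}\int_{\mathbb R}\frac{\mathrm it\,\varphi(t)}{(1-\mathrm iyt)(1-\mathrm izt)}\,dt, \tag{7}$$

which is continuous in $(y,z)$. At fixed $y$, the derivative of $h(y)$ with respect to $a_j$ is $h[y,a_j]$. Hence $\Phi$ is $C^2$ near $a$, with Hessian

$$H_{ij}=-(1+\delta_{ij})\,h[a_i,a_j], \tag{8}$$

where $\delta_{ij}$ is the Kronecker symbol. As a function of $(a,y)$, the quantity $h(y)$ is homogeneous of degree $-1$. Euler's identity gives

$$yh'(y)+\sum_ja_jh[y,a_j]=-h(y). \tag{9}$$

Taking $y=a_i$ yields

$$(Ha)_i=h_i. \tag{10}$$

**Lemma A.2** (Shape of $h$)**.** *Let $y<z$. If $h(y)\ge h(z)$, or if $h'(y)<0$, then $h'(z)<0$.*

*Proof.* We first prove, for all real $y,y',z$, that

$$h[y,z]\le0\ \text{ and }\ y'>y\quad\Longrightarrow\quad h[y',z]<0. \tag{11}$$

Let $\psi$ be the density of $T+zE'$. It is positive, log-concave and $C^1$, with bounded derivative. By (7), $h[y,z]=-\mathbb E\psi'(-yE'')$. Put

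$$\kappa(y)=\frac{\mathbb E\psi'(-yE'')}{\mathbb E\psi(-yE'')},\qquad s(v)=\frac{\psi'(-v)}{\psi(-v)}.$$

Log-concavity makes $s$ nondecreasing. For $y\ne0$ we have $\kappa(y)=\mathbb Es(V)$, where $V$ has density proportional to $\psi(-v)e^{-v/y}$ on the half-line with the sign of $y$. Therefore $\kappa'(y)=\operatorname{Cov}(s(V),V)/y^2\ge0$. Also, $\kappa(y)\le s(0)=\kappa(0)\le\kappa(y')$ when $y<0<y'$. So $\kappa$ is nondecreasing on $\mathbb R$.

If (11) failed, $\kappa$ would vanish on $[y,y']$, and $h$ would equal $h(z)>0$ throughout that interval. However, for $x>0$,

$$h(\pm x)=x^{-1}\int_0^\infty f(\mp v)e^{-v/x}\,dv.$$

On each open half-line, $h$ is therefore real analytic and tends to zero at infinity. It cannot be a positive constant on an interval. This proves (11).

The first assertion of the lemma is (11) with $y'=z$. For the second, $h[y,y]<0$ implies $h[z,y]<0$ by (11), and the first assertion applies. □

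### A.3 The lowest block and a direction of positive curvature

A *block* is a maximal set of indices on which $a$ is constant.

**Lemma A.3** (Lowest block)**.** *Let $b=\min_ia_i$ and let $B$ be its block. If $h'(b)\ge0$, then $c(B)\le(|B|+1)/N$.*

*Proof.* Let $q_{ij}$ be the continuous density of $T+a_iE'+a_jE''$. The functions $xe^{-x}$ and $x^2e^{-x}/2$ are the densities of sums of two and three unit exponentials. Hence

$$\Sigma_{ij}:=\lim_{\varepsilon\downarrow0}\frac{\mathbb E[E_iE_j\mathbf 1\{|T|\le\varepsilon\}]}{2\varepsilon}=(1+\delta_{ij})\,q_{ij}(0).$$

As a limit of positive semidefinite matrices, $\Sigma$ is positive semidefinite. Fourier inversion and (7) give $q_{ij}(0)=h_i+a_jh[a_i,a_j]$. By (8) and (10),

$$\sum_j\Sigma_{ij}=(N+1)h_i-h_i=Nh_i.$$

Write $m=|B|$. Since $b<0\le h'(b)$,

$$\mathbf 1_B^\top\Sigma\mathbf 1_B=m(m+1)\big(h(b)+bh'(b)\big)\le m(m+1)h(b).$$

The Cauchy–Schwarz inequality for $\Sigma$, applied to $\mathbf 1_B$ and $\mathbf 1$, now gives

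$$\big(Nmh(b)\big)^2\le m(m+1)h(b)\cdot N\sum_ih_i.$$

Rearranging proves the claim. □

**Lemma A.4** (Positive curvature)**.** *Suppose $a$ has at least three blocks and $h'<0$ on $[\min_ia_i,\max_ia_i]$. Then some vector $v$, constant on each block, satisfies $\sum_ih_iv_i=0$ and $v^\top Hv>0$.*

*Proof.* **Case 1: two distinct nonzero values of $a$ have the same sign.** Choose two such values with no other value between them. The function

$$y\longmapsto\sum_i\frac{h_ia_i}{y-a_i}$$

tends to opposite infinities at the ends of the interval they bound. It therefore has a zero $y\ne0$ there. Put $r_i=1/(y-a_i)$ and $v_i=a_ir_i$, so that $\sum_ih_iv_i=0$.

By symmetry of $H$ and (10),

$$v^\top Hv=\sum_ia_ih_ir_i^2-\frac12\sum_{i,j}H_{ij}a_ia_j(r_i-r_j)^2.$$

Since $r_i-r_j=(a_i-a_j)r_ir_j$, equation (8) turns this into

$$\begin{aligned}v^\top Hv&=\sum_ih_iv_ir_i+\frac12\sum_{i,j}v_iv_j(h_i-h_j)(r_i-r_j)\\&=\Big(1+\sum_jv_j\Big)\sum_ih_iv_ir_i.\end{aligned}$$

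The last step uses $\sum_ih_iv_i=0$.

We evaluate the two factors. From $yr_i=1+v_i$ we get $\sum_ih_iv_ir_i=y^{-1}\sum_ih_iv_i^2$. Equation (9) reads $yh'(y)+\sum_jv_j(h(y)-h_j)=-h(y)$, so $1+\sum_jv_j=-yh'(y)/h(y)$. Therefore

$$v^\top Hv=-\frac{h'(y)}{h(y)}\sum_ih_iv_i^2>0.$$

**Case 2: $a$ takes one positive value, one negative value, and zero.** Let $J=\{j:a_j\ne0\}$ and $d=|J|<N$. Substitute $a_jh[y,a_j]=yh[y,a_j]+h_j-h(y)$ into (9) for $j\in J$. Taking $y=0$ gives $\sum_{j\in J}h_j=(d-1)h(0)$. For general $y$ we then obtain

$$h'(y)+\sum_{j\in J}h[y,a_j]=(d-1)\,h[y,0], \tag{12}$$

first for $y\ne0$, and at zero by continuity.

Put $\theta=(d-1)/(N-d)$, and let $v$ equal $-1$ on $J$ and $\theta$ elsewhere. Then $\sum_ih_iv_i=0$. For $i\in J$, equations (8) and (12) give $(Hv)_i=0$. For $i\notin J$, they give

$$(Hv)_i=(d-2)h'(0)-(N-d+1)\theta h'(0)=-(1+\theta)h'(0).$$

Hence $v^\top Hv=-(d-1)(1+\theta)h'(0)>0$. □

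### A.4 The simplex inequality

*Proof of Theorem 4.2.* First take $\alpha<1/9$. For each nonempty proper subset $S$, put $g_S=\mathbf 1_S-\ell_{|S|}\mathbf 1$. By (1), $\Phi(g_S)=\alpha$. We must show that $\Phi\le\alpha$ on the nonzero part of the cone generated by these vectors.

By Lemma A.1, every $g_S$ has positive coordinate sum. Their convex hull is therefore compact and excludes zero. By continuity and scale invariance, $\Phi$ attains its maximum over the nonzero part of the cone at some $a$.

Suppose $\Phi(a)>\alpha$. The vector $a$ has a positive coordinate because its sum is positive. It has a negative coordinate because $\Phi(a)>0$.

Write $a=\sum_{S\in\mathcal S}w_Sg_S$ with all $w_S>0$. Averaging over the permutations that fix $a$, we may assume that $\mathcal S$ is invariant under them. We have $|\mathcal S|\ge2$, since otherwise $\Phi(a)=\alpha$. Let $\mathcal V$ be the span of $\{g_S:S\in\mathcal S\}$. For $v\in\mathcal V$, both $a+tv$ and $a-tv$ lie in the cone when $t$ is small.

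**Step 1: first-order conditions.** By (6) and maximality,

$$c(S)\ge\ell_{|S|}\ \text{ for every nonempty proper }S,\qquad\text{with equality for }S\in\mathcal S. \tag{13}$$

Exchanging one element of $S$ preserves its size. Thus (13) gives

$$S\in\mathcal S,\quad i\in S,\quad j\notin S\quad\Longrightarrow\quad h_i\le h_j. \tag{14}$$

If $a_i>a_j$, some member of $\mathcal S$ contains $i$ and omits $j$. Hence

$$a_i>a_j\quad\Longrightarrow\quad h_i\le h_j. \tag{15}$$

**Step 2: at least three coordinates are nonzero.** If $N=2$, then $\mathcal S$ contains both singletons, and (13) gives the contradiction $1=2\ell_1<1$. So $N\ge3$.

If exactly two coordinates were nonzero, $f$ would be a two-sided exponential density with its unique maximum at zero. Then $h(\min_ia_i)<h(0)$. Since some coordinate is zero, this contradicts (15). The standing assumption of A.2 therefore holds, and maximality gives

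$$v^\top Hv\le0\qquad\text{for all }v\in\mathcal V. \tag{16}$$

**Step 3: blocks with negative slope are not split.** Let the blocks be $B_1,\dots,B_R$, with values $b_1>\dots>b_R$. By (15) and Lemma A.2, $h'<0$ on $[b_{R-1},\infty)$.

Suppose $S\in\mathcal S$ contains $i$ and omits $j$, where $i,j\in B_r$. The set obtained by exchanging $i$ and $j$ is also in $\mathcal S$, so $v=\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}$ lies in $\mathcal V$. By (8), $v^\top Hv=-2h'(b_r)$. It follows from (16) that no member of $\mathcal S$ splits a block with $h'(b_r)<0$.

**Step 4: the lowest block also has negative slope.** Suppose $h'(b_R)\ge0$, and put $m=|B_R|$. Lemma A.3 and (15) give $c_i\le(m+1)/(mN)$ for every $i$. If $S\in\mathcal S$ has $|S^c|\le m$, then

$$1-\ell_{|S|}=c(S^c)\le\frac{|S^c|+1}{N},\qquad\text{so}\qquad\ell_{|S|}\ge\frac{|S|-1}{N}.$$

By Lemma A.1, every such $S$ is a singleton.

Since $b_{R-1}>b_R$, some $S\in\mathcal S$ meets $B_{R-1}$. It contains that block by Step 3. It also contains all earlier blocks, by (14) and the strict decrease of $h$ on $[b_{R-1},\infty)$. Thus $|S^c|\le m$, and $S$ is a singleton. Consequently $R=2$, $S=B_1$ and $m=n$.

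Now every member of $\mathcal S$ has a complement of size at most $m$. Each is therefore a singleton $\{i\}$ with $c_i=\ell_1<1/N$. The indices in $B_2$ have $c_i=(1-\ell_1)/n>1/N$. Hence $\mathcal S=\{B_1\}$, contradicting $|\mathcal S|\ge2$.

We conclude that $h'(b_R)<0$. By Lemma A.2, $h'<0$ on $[b_R,\infty)$.

**Step 5: the maximum has a direction of increase.** No member of $\mathcal S$ now splits any block. By (14), each member is one of the sets $L_r=B_1\cup\dots\cup B_r$ with $r<R$. Every $L_r$ occurs, because $b_r>b_{r+1}$. Since $|\mathcal S|\ge2$, we have $R\ge3$.

The $R-1$ vectors $g_{L_r}$ are linearly independent: differences between consecutive blocks recover the coefficients of any combination. They are constant on blocks, and (13) makes them orthogonal to $(h_i)_i$. They therefore span the whole $(R-1)$-dimensional space of such vectors. Lemma A.4 supplies $v\in\mathcal V$ with $v^\top Hv>0$, contradicting (16).

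This proves (4) for $\alpha<1/9$. At $\alpha=1/9$, continuity in Lemma A.1 gives $\ell_k\le(k-1)/N$ for $k\ge2$, and its proof still gives $\ell_1<1/N$. Hence $\sum_Sw_Sg_S\ne0$. Letting $\alpha\uparrow1/9$ with fixed weights and using continuity of $\Phi$ finishes the proof. □

### A.5 Validity of the uncorrected sum

*Proof of Theorem 4.1.* In (a), put $X_i=\sum_jw_j\mathbf 1\{\omega_i\in A_j\}$. In both parts, let $\mu=\mathbb EX_1$ and let $\Lambda$ be the proposed limit. If $\mu=0$, then $\Lambda=0$ almost surely. If $\mu=\infty$, there is nothing to prove. Assume $0<\mu<\infty$.

Fix a realized sample and put $x=(0,X_1,\dots,X_n)$. There are weights $w_S\ge0$ on the nonempty subsets of $\{1,\dots,n\}$ such that

$$x=\sum_Sw_S\mathbf 1_S,\qquad\Lambda=\sum_Sw_S\,\ell_{|S|}.$$

In (a), $w_S$ is the total weight of the events that occur on exactly the observations in $S$. In (b), it is the length of $\{z\ge0:\{i:X_i>z\}=S\}$. The empty set contributes nothing because $\ell_0=0$.

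If $\Lambda>\mu$, these weights are not all zero, and Theorem 4.2 gives

$$\mathcal K(X_1/\mu,\dots,X_n/\mu)=\mathbb P_D\{\langle x,D\rangle\le\mu\}\le\mathbb P_D\{\langle x,D\rangle\le\Lambda\}\le\alpha.$$

The variables $X_i/\mu$ are independent and nonnegative with mean one. By Theorem 3.1, the event $\{\Lambda>\mu\}$ has probability at most $\alpha$. □

*Proof of Corollary 4.3.* For each score, $\mathbb EX=z_0+\sum_j(z_j-z_{j-1})\mathbb P\{X\ge z_j\}$. Apply Theorem 4.1(a) at level $\alpha/K$ and take a union bound over the $K$ scores. □

### A.6 Matching examples

*Proof of Theorem 5.1.* (a) Put $\bar t=\sum_jw_jt_j/\sum_jw_j$, and suppose $\bar t(k)>\ell_k$ for some $k$. Choose $p$ strictly between these values. Give the score mass $p$ at $z_m$ and mass $1-p$ at $z_0$. All tail counts then equal one $\mathrm{Bin}(n,p)$ variable, and the limit fails whenever that variable is at least $k$. This event has probability greater than $\alpha$.

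(b) Consider $K$ decision times, ordinary payoff zero and cap $-1$. Rule $g$ switches at time $g$ if that time is eligible, and otherwise never switches. Its score is the indicator that time $g$ is eligible.

Make the eligibility events independent, each with probability $p<\delta^{1/n}=\ell_{n,\delta}(n)$. Certificate $g$ fails if time $g$ is eligible in all $n$ games. Hence $\alpha\ge1-(1-p^n)^K$. Letting $p^n\uparrow\delta$ proves the first bound.

For $n=1$, make the eligibility events disjoint, each with probability $p<\min\{\delta,1/K\}$. Then $\alpha\ge Kp$. Since $\alpha<1$, letting $p$ increase gives $\delta\le\alpha/K$. □

*Proof of Proposition 5.2.* Let $\zeta_v$ be the upper $v$-quantile of a standard normal variable $G$. If $k/n\to p\in(0,1)$, the central limit theorem for the beta law in (1) gives

$$\ell_{n,\alpha}(k)=k/n-\zeta_\alpha\sqrt{p(1-p)/n}+o(n^{-1/2}). \tag{17}$$

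(a) We use the tail-reversing coupling of Rüschendorf (1982). Let $V$ be uniform on $(0,1)$. Put $V'=2\alpha-V$ if $V<2\alpha$, and $V'=V$ otherwise. Let $k_1$ and $k_2$ be the $(1-V)$- and $(1-V')$-quantiles of $\mathrm{Bin}(n,1/2)$. By (17), almost surely,

$$2\sqrt n\,(\ell_{k_1}+\ell_{k_2}-1)\longrightarrow\zeta_V+\zeta_{V'}-2\zeta_\alpha.$$

The map $v\mapsto\zeta_v$ is decreasing, and it is strictly convex on $(0,1/2)$. The limit is therefore positive when $V<2\alpha$ and $V\ne\alpha$, and negative when $V>2\alpha$.

(b) Let the score be uniform on $\{0,1,2\}$, and use its two tails with unit weights. By (17), $\sqrt n(\ell_{k_1}+\ell_{k_2}-1)$ converges in law to a normal variable with mean $-2\sqrt2\,\zeta_\alpha/3$ and variance $2/3$. The failure probability tends to $\mathbb P\{G>2\zeta_\alpha/\sqrt3\}$. This exceeds $\alpha$ because $\zeta_\alpha<0$.

(c) Give unit weight to the complements of $\{0\}$ and $\{1\}$. The event in (4) becomes $D_0+D_1\ge2(1-\alpha^{1/n})$. Since $n(D_0+D_1)$ converges in law to $E_0+E_1$, its probability tends to $\alpha\,\gamma(\alpha)$, where $\gamma(\alpha)=\alpha(1-2\log\alpha)$. The function $\gamma$ is concave, with $\gamma(0.29)>1$ and $\gamma(1)=1$. Hence $\gamma>1$ on $[0.29,1)$. □

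### A.7 Regret limit and floor

*Proof of Proposition 6.1.* (a) Apply Theorem 4.1(b) to $L-Z$. With $k(z)=\#\{i:Z_i>z\}$, it shows that $\int_0^Lu_{k(z)}\,dz$ is a valid upper limit. We claim that

$$nu_k\le k+\sqrt{2k\lambda}+\lambda. \tag{18}$$

For $k=0$ this follows from $u_0=1-e^{-\lambda/n}$. For $k\ge1$ we may assume $\nu:=nu_k>k$, so that $k<n$. The Chernoff bound gives

$$\alpha=\mathbb P\{\mathrm{Bin}(n,u_k)\le k\}\le e^{-\nu}(e\nu/k)^k.$$

Thus $\nu-k-k\log(\nu/k)\le\lambda$, and the left side increases in $\nu>k$. Put $s=\sqrt{2\lambda/k}$. At $\nu=k(1+s+s^2/2)$ the left side is at least $\lambda$, because $\log(1+s+s^2/2)\le s$. This proves (18).

Order the sample as $Z_{[1]}\ge\dots\ge Z_{[n]}$. We have $\int_0^Lk(z)\,dz=n\overline Z$, and

$$\int_0^L\sqrt{k(z)}\,dz=\sum_iZ_{[i]}\big(\sqrt i-\sqrt{i-1}\big)\le\sqrt{n\overline{Z^2}\,\big(1+\tfrac14\log n\big)}.$$

The inequality uses Cauchy–Schwarz and $(\sqrt i-\sqrt{i-1})^2\le\int_{i-1}^i\frac{dt}{4t}$ for $i\ge2$. Integrating (18) now gives (5).

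(b) Give the score mass $\varepsilon<1-\alpha^{1/n}$ at $L$ and the remaining mass at $z$. The constant sample has probability greater than $\alpha$. On that sample, a valid limit must therefore be at least the mean $z+(L-z)\varepsilon$. Let $\varepsilon\uparrow1-\alpha^{1/n}$. □
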